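# Gradient-based Policy Iteration with a Vanishing Bias: Last-iterate Error Õ(n^{-1/2}) with Polynomial Constants and No Coverage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Hu and Spanos proposed gradient-based policy iteration (GBPI) for HVAC control and claimed that it converges to an optimal policy when the gradients are accurate enough. This paper keeps their update and step-size and changes the gradient estimator. We treat Markov decision processes (MDPs) with $T$ stages, $S$ states in total, at most $A$ known admissible actions per state, and bounded costs. The initial weights are positive, with a common row sum of order $T$. *First*, we prove that, with high probability, every iterate $k$ has optimality gap $\tilde O(S^2A^2T^2/k)$, and the policy generating the $n$-th sample path has gap $\tilde O(\sqrt{S^5A^4T^3/n})$. The exponent of $n$ is optimal, and no state coverage is assumed. *Second*, with larger batches the estimation error in the update can be as small as $O(\ln^2k/k)$, whereas no estimator that preserves the common row sum and has summable errors succeeds on all MDPs. Exact gradients can also fail, so the original claim is false as stated. *Third*, if the observed state is only $\zeta$-approximately Markov, the guarantee persists down to a gap of order $T^3\zeta$.**

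***Index Terms*—Markov decision process (MDP), policy gradient, last-iterate convergence, sample complexity, HVAC control.**

## NOMENCLATURE

Notations:

| | |
|---|---|
| $T,\ S$ | The number of stages, and of states over all stages; |
| $A_s,\ A$ | The number of actions at state $s$, and an upper bound on it; |
| $\sigma,\ \Sigma$ | The table of weights, and its common row sum; |
| $p,\ \pi(s)$ | The policy, and its probability of visiting $s$; |
| $J,\ J^*$ | The expected total cost, and its minimum; |
| $\varepsilon_k,\ \delta_k$ | The target gap and the estimation tolerance at iteration $k$; |
| $\tau_k,\ N_k$ | The size of the bias and the number of sample paths at iteration $k$; |
| $\beta$ | The failure probability. |

Acronyms:

| | |
|---|---|
| HVAC | Heating, ventilation and air-conditioning; |
| MDP | Markov decision process; |
| GBPI | Gradient-based policy iteration. |

## I. INTRODUCTION

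Control policies for buildings can be learned off-line from simulated days and stored in a table. The GBPI method of Yang, Hu and Spanos [1] does this with a multiplicative gradient update. Their main theorem asserts convergence to an optimal policy from any feasible initial policy, given sufficiently accurate gradients. It gives no rate and does not quantify the accuracy.

The difficulty is that the gradient at a state is proportional to the probability of visiting it. A useful state may therefore be abandoned before its decision rule has been learned.

### A. Literature

The available results fall into *i)* plain gradient methods, which retain the visit probability as a factor, and *ii)* methods that remove it or explore by other means.

For plain gradients, finite-time bounds generally assume *coverage*, i.e., a lower bound on the visit probabilities or on their ratios to those of an optimal policy [2], [3]. The closest update to GBPI is the Hadamard policy gradient, which agrees with it to first order in the step-size. Liu, Chen and Wei [4] prove $O(1/k)$ and linear rates for it. They use exact gradients and a fully supported initial distribution, and their constants depend on the trajectory of the algorithm. The finite-horizon analyses [5], [6] also assume coverage. The sampled-gradient bounds of [7]–[9] assume coverage or gradient domination. Robertson *et al.* [10] prove convergence of softmax REINFORCE in finite-horizon MDPs for any constant learning rate, but not a bound polynomial in the problem size.

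In the second group, natural gradient methods avoid coverage when action values are available at every state [2], [11]. Policy optimization with exploration bonuses has polynomial guarantees [12]–[14], recently without a model or critic [15], and minimax regret is attained in [16]. These exploration results control cumulative regret or a selected output policy. They do not bound the gap of every executed policy. Liu *et al.* [17] obtain such a uniform last-iterate bound at rate $\tilde O(n^{-1/2})$, using elimination over the exponentially large set of deterministic policies.

### B. Our Contributions

We work in the finite model of Section II. *First*, we construct an estimator under which GBPI converges with high probability from any positive initial table with a common row sum $\Sigma\ge20T$ (Theorem 1). To our knowledge, this is the first guarantee for a plain gradient method that combines no coverage assumption, polynomial constants, and the rate $\tilde O(n^{-1/2})$ for every executed policy. *Second*, we determine, up to logarithms, how quickly the errors of a successful estimator can decay when the row sums stay equal (Theorems 1 and 2). *Third*, we allow approximately Markov observations, which arise from rounding and unobserved temperatures (Theorem 3).

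The ingredients of the estimator are known. They are likelihood ratios [18], a logarithmic barrier on the policy [2], [7], and a shifted denominator [19]. The bonus for rarely visited states, and its interpretation through a convex function of the visit probabilities, follow [14], [20], [21]. The analysis borrows path-following from interior-point methods, and its curvature bound is related to non-uniform smoothness [22]. The main step here is to show that both the curvature and the remaining decrease of the potential are proportional to the current target gap. This yields the optimal exponent without coverage. Our powers of $S$, $A$ and $T$ are worse than the minimax ones.

Section II states the problem. Section III gives the method and the main theorem. Section IV studies two cases analytically, and Section V concludes. The proofs are in the appendices.

## II. THE PROBLEM

### A. MDP

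*1) System State:* The stages $t=0,\dots,T-1$ have disjoint, finite, nonempty state sets, with $S\ge T$ states in total. Every path starts at $s_0$.

*2) Decision Variables and Constraints:* State $s$ has a known nonempty set of $A_s\le A$ admissible actions, where $A\ge2$. Operating and comfort constraints are assumed to be encoded in these sets.

*3) System Dynamics:* Given $(s_t,a_t)$, the cost $r_t$ and the next state follow an unknown law. Costs are nonnegative and are scaled so that their sum along any path, from any state, is at most $1$.

*4) Objective Function:* We minimize $J=\mathbb E\sum_tr_t$. A policy has state and action values $V,Q$, and the optimal values are $V^*,Q^*$. The learner can only generate paths from $s_0$ with its current policy.

### B. Performance Gradients

As in [1], a table $\sigma$ defines the policy $p(a|s)=\sigma(s,a)/\sum_b\sigma(s,b)$. If every row sums to $\Sigma$, then

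$$\nabla J(s,a):=\frac{\partial J}{\partial\sigma(s,a)}=\frac{\pi(s)\,[Q(s,a)-V(s)]}{\Sigma}.\tag{1}$$

Given an estimate $\hat\nabla^k$ of (1), GBPI sets

$$\sigma^{k+1}(s,a)=\sigma^k(s,a)-\gamma^k(s,a)\hat\nabla^k(s,a),\qquad\gamma^k(s,a)=\frac{\sigma^k(s,a)}{\sum_b\sigma^k(s,b)}.\tag{2}$$

Put $\eta=\Sigma^{-2}$. Using row sum $\Sigma$ is equivalent to using row sum $1$ and multiplying all costs by $\eta$. Thus a condition on $\Sigma$ only fixes the unit of cost.

## III. GRADIENT-BASED POLICY ITERATION

*Notations:* Let $p_{\min}>0$ be the smallest probability in the initial policy, and fix $\beta\in(0,1)$. Define

$$K=448(SA\Sigma)^2,\qquad\ell_k=8+\ln\frac{SAT(k+1)^2}{\beta\,p_{\min}},$$

$$\varepsilon_k=\Big(1+\frac1K\sum_{j<k}\ell_j^{-2}\Big)^{-1},\qquad\tau_k=\frac{\varepsilon_k}{S\ell_k}.\tag{3}$$

Both $\varepsilon_k$ and $\tau_k$ decrease, $\varepsilon_0=1$, and

$$\frac1{k+1}\le\varepsilon_k\le\frac{K\ell_k^2}{k+1}.\tag{4}$$

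Choose any deterministic tolerances $\delta_k\in[\varepsilon_k,1]$, and let

$$N_k=\Big\lceil\frac{256\,TS^2A^2\ell_k^2}{\tau_k\delta_k}\Big\rceil.\tag{5}$$

The symbol $\tilde O$ hides powers of logarithms such as $\ell_k$.

---

**Algorithm 1** Gradient Estimation with a Vanishing Bias

1. **Input:** the policy $p$ and the parameters $\tau,\delta,N$.
2. Generate $N$ independent paths $(s_t^i,a_t^i,r_t^i)_{t<T}$ under $p$. Let $\hat\pi(s)$ be the fraction that visit $s$.
3. Compute
$$\hat L_t^i=\sum_{t'\ge t}r_{t'}^i-\sum_{t'>t}\frac{2\tau}{\hat\pi(s_{t'}^i)+\tau}.$$
4. For every $t$, every state $s$ of stage $t$ and every action $a$, compute
$$\hat h(s,a)=\frac1N\sum_{i:\,s_t^i=s}\hat L_t^i\,\big[\mathbb I(a_t^i=a)-p(a|s)\big]-\frac\tau A\big[1-A_s\,p(a|s)\big].$$
5. Let $v(s,a)$ be $\hat h(s,a)/(p(a|s)+\delta)$, clipped to $[-3T,3T]$.
6. **Output:** $\hat\nabla(s,a)=\Sigma^{-1}\big[v(s,a)-\sum_bp(b|s)v(s,b)\big]$.

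---

**Algorithm 2** GBPI [1] with the Estimator of Algorithm 1

1. **Initialization:** a positive table $\sigma^0$ whose rows sum to $\Sigma$.
2. **Iteration:** for $k=0,1,\dots$, obtain $\hat\nabla^k$ from Algorithm 1 with $\tau_k,\delta_k,N_k$, and apply (2).

---

An iteration takes $O(N_kT+SA)$ arithmetic operations besides simulation. No counts, values or samples are kept between iterations.

***Theorem* 1.** *Consider any MDP of Section II and any positive initial table with common row sum $\Sigma\ge20T$. The iterates of Algorithm 2 remain positive with row sum $\Sigma$. With probability at least $1-\beta$, simultaneously for all $k\ge0$,*

$$J(\sigma^k)-J^*\le7\varepsilon_k\le\frac{3136\,(SA\Sigma)^2\ell_k^2}{k+1},\tag{6}$$

$$\max_{s,a}\ \gamma^k(s,a)\,\big|\hat\nabla^k(s,a)-\nabla J(\sigma^k)(s,a)\big|\le A\delta_k.\tag{7}$$

*Take $\Sigma=20T$ and $\delta_k=\max\{\varepsilon_k,1/\ell_k\}$, which tends to zero. On the same event, for every $n\ge1$, the policy that generates the $n$-th sample path satisfies*

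$$J-J^*\le5\cdot10^4\,\ell_n^3\sqrt{\frac{S^5A^4T^3}{n}}.\tag{8}$$

The proof is in Appendix A.

**Remark 1.** *The bounds involve no visit probability, transition probability or action gap. The initial policy enters only through $\ln(1/p_{\min})$. Summing (8) gives regret $\tilde O(\sqrt n)$. The exponent of $n$ cannot be improved: even with one state and two actions, finding an $\varepsilon$-optimal action with a fixed high confidence requires $\Omega(\varepsilon^{-2})$ samples [23].*

**Remark 2.** *The tolerance $\delta_k$ affects the batch size but not (6). The choice $\delta_k=\varepsilon_k$ makes the error (7) of order $\ln^2k/k$, with $\tilde O(k^2)$ paths at iteration $k$ for a fixed MDP.*

## IV. CASE STUDIES

### A. Estimators That Are Too Accurate

The first case shows that the error in Remark 2 is nearly the smallest possible. An *estimator* here is any rule that computes $\hat\nabla^k$ from the paths sampled so far and independent randomization, with batch sizes fixed in advance.

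***Theorem* 2.** *Fix numbers $\alpha_k\ge0$ with $\sum_k\alpha_k<\infty$. Consider (2) with any initial table and any estimator that keep the table nonnegative with a constant common row sum $\Sigma\ge1$. There is an MDP with $T=2$, $S=4$ and $A=3$ on which the following two statements hold together with probability less than $0.9$:*

- *the left side of (7) is at most $\alpha_k$ for every $k$;*
- *$J(\sigma^k)\to J^*$.*

*On an MDP of the same size, GBPI with exact gradients, common row sum $\Sigma\ge1$ and the uniform initial policy has $\inf_kJ(\sigma^k)>J^*$.*

The proof is in Appendix B. The last statement contradicts Theorem 1 of [1] as stated. The proof there compares its equations (34) and (36) after omitting their state distributions, which are different.

### B. HVAC Models with Hidden Variables

The state in [1] rounds temperature and humidity and leaves out the wall temperatures. It therefore need not be Markov.

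Consider a system with arbitrary hidden variables, whose observed states, actions and cost bounds are as in Section II. Call it *$\zeta$-approximately Markov* if some MDP $M$ of Section II has the following property. Given any history, including the hidden variables, that ends with $(s_t,a_t)$, the law of $(r_t,s_{t+1})$ is within total variation distance $\zeta$ of its law in $M$. Sample paths are generated by independent runs of the system.

***Theorem* 3.** *Run Algorithm 2 on a $\zeta$-approximately Markov system, with $\Sigma\ge20T$. Let $J^*$ be the infimum cost over all controllers, including those that observe the full history. With probability at least $1-\beta$,*

$$J(\sigma^k)-J^*\le7\varepsilon_k\quad\text{for every }k\text{ with }\varepsilon_k\ge11T^3\zeta.$$

The proof is in Appendix C. Thus a gap $O(T^3\zeta)$ is reached, with no amplification by the number of states or by a coverage coefficient. Nothing is claimed for later iterations.

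## V. CONCLUSION

With equal row sums, exact gradients do not guarantee that GBPI finds an optimal policy. With a vanishing bias and a suitable unit of cost, the same update converges with high probability on every MDP of Section II. Its last-iterate rate has polynomial constants and the optimal exponent in the number of paths.

The constants are conservative, and we have not tested the estimator on a building model. Minimax dependence on $S$, $A$ and $T$, and convergence with probability one, remain open for this method.

## APPENDIX A: PROOF OF THEOREM 1

We omit the index $k$ when it is fixed, and write $p$ for $p(a|s)$ in sums over $(s,a)$. The update (2) reads

$$p^{k+1}=p(1+u),\qquad u(s,a)=-\eta\Big[v(s,a)-\sum_bp(b|s)v(s,b)\Big].\tag{9}$$

In every row $\sum_apu=0$. Also $T\|u\|_\infty\le6T^2\eta<1/2$. Hence positivity and row sums are preserved.

Define the potential

$$F_k(p)=J(p)-J^*+\sum_s\int_{\pi(s)}^1\frac{2\tau_k\,dx}{x+\tau_k}+\frac{\tau_k}A\sum_{s,a}\ln\frac1{p(a|s)},\tag{10}$$

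and let $f_k=F_k(p^k)$. The last two terms are nonnegative and nondecreasing in $\tau_k$. Therefore $J-J^*\le F_{k+1}\le F_k$ at every positive policy.

At the current policy, put

$$b(s)=\frac{2\tau}{\pi(s)+\tau},\qquad L_t=\sum_{t'\ge t}r_{t'}-\sum_{t'>t}b(s_{t'})\in[2-2T,\,1].$$

Let $\tilde Q(s,a)$ be the expectation of $L_t$ from $(s_t,a_t)=(s,a)$, and let $\tilde V(s)=\sum_ap\tilde Q$. Then

$$\tilde Q(s,a)=\mathbb E\big[r_t+\tilde V(s_{t+1})-b(s_{t+1})\mid s,a\big],\tag{11}$$

with $\tilde V=b=0$ after the last stage. Finally, define

$$h(s,a)=\pi(s)\,p\,(\tilde Q-\tilde V)-\frac\tau A(1-A_sp),\qquad D=\sum_{s,a}\frac{h^2}{p+\delta},\qquad\theta=\frac{\tau^2}{8A^2}.$$

Every row of $h$ sums to zero. Since $|\tilde Q-\tilde V|\le2T-1$ and $\tau\le\delta$,

$$\frac{|h|}{p+\delta}\le2T.\tag{12}$$

### A. A Small Gradient Implies a Small Potential

**Lemma 1.** *If $k=0$ or $D_k\le\theta_k$, then $f_k\le5\varepsilon_k$.*

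*Proof.* By (3), (4) and $\ell\ge8$,

$$\ln\frac{4AT}\tau\le\ln\big(4SAT(k+1)\big)+\ln\ell\le\frac43\ell.\tag{13}$$

The sum of integrals in (10) is thus at most $2S\tau\ln(2/\tau)\le\frac83\varepsilon$.

For $k=0$, we have $J-J^*\le1$, and the last term of (10) is at most $S\tau\ln(1/p_{\min})\le1$. Hence $f_0\le14/3$.

Now suppose $D\le\theta$. Since $p+\delta\le2$, every entry satisfies $|h|\le\tau/(2A)$. The definition of $h$ gives

$$\pi(s)\,p\,(\tilde V-\tilde Q)\le\tau p-\frac\tau{2A}.\tag{14}$$

The left side is at least $-(2T-1)p$, so $p\ge\tau/(4AT)$. By (13), the last term of (10) is at most $\frac43\varepsilon$.

We next prove by backward induction that

$$\tilde V(s)-b(s)\le V^*(s)\quad\text{for all }s.\tag{15}$$

If $\pi(s)\le\tau$, then $b(s)\ge1\ge\tilde V(s)$, and (15) follows from $V^*\ge0$. Otherwise $b(s)\ge\tau/\pi(s)$. For an optimal action $a^*$, (14) then gives $\tilde V(s)-b(s)\le\tilde Q(s,a^*)$. By (11) and the induction hypothesis, $\tilde Q(s,a^*)\le Q^*(s,a^*)=V^*(s)$.

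At $s_0$, (15) says $J-\sum_s\pi(s)b(s)\le J^*$. Since $\pi(s)b(s)\le2\tau$, we obtain $J-J^*\le2S\tau\le\varepsilon/4$. The three terms of (10) add up to at most $\frac{17}4\varepsilon$. ∎

### B. The Curvature Shrinks with the Gap

**Lemma 2.** *Suppose $\sum_apu=0$ in every row and $\rho:=T\|u\|_\infty\le1/2$. Then*

$$F_k\big(p(1+u)\big)\le F_k(p)+\sum_{s,a}hu+\rho^2\big(J(p)-J^*+8S\tau\big).$$

*Proof.* Write $u_t=u(s_t,a_t)$. Its conditional mean given $s_t$ and the past is zero. The derivative of $F_k(p(1+\lambda u))$ at $\lambda=0$ is therefore

$$\sum_t\mathbb E[u_tL_t]-\frac\tau A\sum_{s,a}u=\sum_{s,a}hu.$$

It remains to bound the remainder of each term of (10).

The likelihood ratio of the new policy to the old one, on any initial segment of a path, is $W=\prod_t(1+u_t)$. It satisfies

$$W\ge1-\rho,\qquad\Big|W-1-\sum_tu_t\Big|\le e^\rho-1-\rho\le\rho^2.\tag{16}$$

For every policy, telescoping gives

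$$J-J^*=\mathbb E\sum_t\Delta_t,\qquad\Delta_t=Q^*(s_t,a_t)-V^*(s_t)\ge0.\tag{17}$$

Applying (16) to each nonnegative summand bounds the remainder of $J$ by $\rho^2(J-J^*)$.

Let $\pi'(s)$ be the new visit probability and $\dot\pi(s)$ the derivative at $\lambda=0$. Put $y=(\pi'-\pi)/(\pi+\tau)$. By (16),

$$|\pi'-\pi-\dot\pi|\le\rho^2\pi,\qquad y\ge-\tfrac12,\qquad|y|\le\tfrac32\rho.$$

The integral for state $s$ changes by $-2\tau\ln(1+y)$. Since $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$, its remainder is at most $2\tau(1+\frac94)\rho^2$.

The same logarithmic inequality bounds the remainder of the last term by $\frac\tau A\sum u^2\le S\tau\rho^2$. Adding these bounds proves the lemma. ∎

### C. Sampling Errors

Write $\hat h=h+\xi+\chi$, where $h+\xi$ is the result of Step 4 of Algorithm 1 with $L_t^i$ in place of $\hat L_t^i$. Given the previous iterations, $\xi$ is an average of $N$ independent centered terms. Define

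$$\nu=\max_{s,a}\frac{|\xi|}{p+\delta},\qquad G=\sum_{s,a}\frac{\chi^2}{p+\delta},\qquad X=-\sum_{s,a}\frac{h\,\xi}{p+\delta}.$$

**Lemma 3.** *With probability at least $1-\beta$, every iteration satisfies*

$$G\le\frac\theta{16},\qquad\varepsilon\nu^2\le\frac\theta8,\qquad\nu\le\frac T8,\qquad\|\xi\|_\infty\le\frac{T\delta}4,\tag{18}$$

*and all $0\le j\le k$ satisfy*

$$\eta\sum_{i=j}^k\Big(X_i-\frac{D_i}4\Big)\le\varepsilon_j.\tag{19}$$

*Proof.* We use Bernstein's inequality [24]. For $N$ i.i.d. variables with variance at most $w$ and $|Y-\mathbb EY|\le B$, the sample mean deviates by at most $\sqrt{2w\ell/N}+2B\ell/(3N)$, except with probability $2e^{-\ell}$. We apply it conditionally on the previous iterations. By (5),

$$\frac\ell N\le\frac{\tau\delta}{256}.\tag{20}$$

*The error $\xi$.* Its summands are centered copies of $\mathbb I(s_t=s)L_t[\mathbb I(a_t=a)-p]$. We may take $w=4T^2p$ and $B=4T$, which gives

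$$|\xi|\le2T\sqrt{\frac{2p\ell}N}+\frac{8T\ell}{3N}.$$

By (20) and $\tau\le\delta$, this is at most $T\delta/4$. Using $p+\delta\ge2\sqrt{p\delta}$ and (20), we also get

$$\nu\le2T\sqrt{\frac\ell{N\delta}}\le\frac T8.$$

Since $\varepsilon=S\tau\ell$ and $T\le S$, (5) yields

$$\varepsilon\nu^2\le\frac{4ST^2\tau\ell^2}{N\delta}\le\frac{\tau^2}{64A^2}=\frac\theta8.$$

*The error $\chi$.* Bernstein's inequality with $w=\pi(s)$ and $B=1$ similarly gives

$$\frac{|\hat\pi(s)-\pi(s)|}{\pi(s)+\tau}\le\sqrt{\frac\ell{N\tau}}.$$

For each stage $t$ it follows that

$$\frac1N\sum_i|\hat L_t^i-L_t^i|\le\sum_s\hat\pi(s)\,\frac{2\tau\,|\hat\pi(s)-\pi(s)|}{(\hat\pi(s)+\tau)(\pi(s)+\tau)}\le2S\sqrt{\frac{\tau\ell}N}.$$

Because $\sum_a|\mathbb I(a_t=a)-p|\le2$, the sum of $|\chi|$ over the pairs of one stage is at most $4S\sqrt{\tau\ell/N}$. Hence

$$G\le\frac{16TS^2\tau\ell}{N\delta}\le\frac{\tau^2}{16A^2\ell}\le\frac\theta{16}.$$

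*The sums in (19).* Let $v^*=h/(p+\delta)$, so that $\|v^*\|_\infty^2\le D/\delta$. The variable $-X$ is an average of $N$ centered copies of

$$\sum_tL_t\Big[v^*(s_t,a_t)-\sum_ap(a|s_t)v^*(s_t,a)\Big].$$

This expression has absolute value at most $4T^2\sqrt{D/\delta}$. Hoeffding's lemma [24] states that $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2B^2/2}$ when $|Y|\le B$. Thus

$$\mathbb E\big[e^{\lambda X_i}\mid\text{past}\big]\le\exp\Big(\frac{8\lambda^2T^4D_i}{\delta_iN_i}\Big)\le e^{\lambda D_i/4}\quad\text{for }0\le\lambda\le\frac{\delta_iN_i}{32T^4}.$$

Fix $j$ and take $\lambda=\eta\ell_j/\varepsilon_j$. This value is allowed for all $i\ge j$, because $\delta_iN_i\ge T^2\ell_i/\varepsilon_i\ge T^2\ell_j/\varepsilon_j$ and $\eta\le1/(400T^2)$.

Therefore $\exp\big(\lambda\sum_{i=j}^k(X_i-D_i/4)\big)$ is a nonnegative supermartingale with initial value $1$. By the maximal inequality, it ever exceeds $e^{\ell_j}$ with probability at most $e^{-\ell_j}$. Outside this event, (19) holds for the chosen $j$ and all $k\ge j$.

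The total failure probability is at most $\sum_k(2SA+2S+1)e^{-\ell_k}\le\beta$. ∎

### D. Completion of the Proof

Work on the event of Lemma 3. By (12) and (18),

$$\frac{|\hat h|}{p+\delta}\le2T+\nu+\sqrt{G/\delta}<3T.$$

Clipping is therefore inactive, and $v=(h+\xi+\chi)/(p+\delta)$.

*One iteration.* Suppose $f_k\le7\varepsilon_k$. The rows of $h$ sum to zero, and $|h\chi|\le h^2/4+\chi^2$. Thus (9) gives

$$\sum hu=-\eta\sum hv\le\eta\Big(-\frac34D+X+G\Big).$$

Also $J-J^*+8S\tau\le8\varepsilon$, and

$$\rho^2\le4\eta^2T^2\|v\|_\infty^2\le12\eta^2T^2\Big(\frac{D+G}\delta+\nu^2\Big).$$

Since $\varepsilon\le\delta$ and $96\eta T^2\le1/4$, the remainder in Lemma 2 is at most $\frac\eta4(D+G+\varepsilon\nu^2)$. By (18), $\frac54G+\frac14\varepsilon\nu^2\le\theta/8$. Using $F_{k+1}\le F_k$, we conclude that

$$f_{k+1}\le f_k+\eta\Big(X_k-\frac{D_k}4\Big)-\frac{\eta D_k}4+\frac{\eta\theta_k}8.\tag{21}$$

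*Proof of (6).* The schedule (3) gives

$$7(\varepsilon_i-\varepsilon_{i+1})=\frac{7\varepsilon_i\varepsilon_{i+1}}{K\ell_i^2}\le\frac{7S^2\tau_i^2}K=\frac{\eta\theta_i}8.\tag{22}$$

We prove $f_k\le7\varepsilon_k$ by induction. Lemma 1 covers $k=0$. Assume the bound through $k$, and let $j\le k$ be the last index with $j=0$ or $D_j\le\theta_j$. Then $f_j\le5\varepsilon_j$, and $D_i>\theta_i$ for $j<i\le k$.

Sum (21) from $j$ to $k$. Using (19), (22) and $\eta\theta_j/4\le\varepsilon_j$, we get

$$f_{k+1}\le6\varepsilon_j+\frac{\eta\theta_j}4-\sum_{i=j}^k\frac{\eta\theta_i}8\le7\varepsilon_j-7(\varepsilon_j-\varepsilon_{k+1})=7\varepsilon_{k+1}.$$

This completes the induction. Since $J(\sigma^k)-J^*\le f_k$, (6) follows from (4).

*Proof of (7).* We have $pv=\hat h-\delta v$, and the rows of $\hat h$ sum to zero. Hence

$$|\Sigma\gamma\hat\nabla-\hat h|\le3T\delta(1+A).$$

By (18), $|\hat h-h|\le T\delta/4+\sqrt{2G}\le T\delta/2$. By (1),

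$$|h-\Sigma\gamma\nabla J|\le\sum_{s'}\pi(s')b(s')+\tau\le3S\tau\le\delta/2.$$

These three bounds add up to at most $5TA\delta$. Division by $\Sigma\ge20T$ proves (7).

*Proof of (8).* With the stated choices, $N_i\le257\,TS^3A^2\ell_k^4/\varepsilon_k$ for all $i\le k$. If the $n$-th path belongs to iteration $k$, then $k<n$, and (4) gives

$$n\le\sum_{i\le k}N_i\le\frac{257\,K\,TS^3A^2\ell_n^6}{\varepsilon_k^2}.$$

Substitute $K=179200(SAT)^2$, solve for $\varepsilon_k$, and apply (6). ∎

## APPENDIX B: PROOF OF THEOREM 2

At $s_0$, action $i'\in\{1,2,3\}$ costs nothing and leads to a state $s^{(i')}$. Each of the three actions there has a Bernoulli cost. For a pair $(i,j)$ and $0\le c\le1/32$, let the mean cost of action $j'$ at $s^{(i')}$ be

$$\begin{cases}\frac12,&i'=i,\ j'=j,\\[2pt]\frac12+16c,&i'=i,\ j'\ne j,\\[2pt]\frac12+c,&i'\ne i.\end{cases}$$

Put $x=p(i|s_0)$, $y=1-x$, $z=p(j|s^{(i)})$ and $q=16c(1-z)$. Then $J-J^*=xq+yc$. An exact GBPI step gives

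$$z'=z(1+\eta xq)\le1,\qquad y'=y\big(1+\eta x(q-c)\big).$$

If $z\le7/8$, then $q\ge2c$, so $q-c\ge q/2$. Consequently,

$$J-J^*\ge c,\qquad y'\ge y,\qquad z'/y'^2\le z/y^2.\tag{23}$$

*A trap that survives small errors.* Choose $k_1$ with $\sum_{k\ge k_1}\alpha_k\le1/160$. Suppose that $x,z\le1/3$ at iteration $k_1$, so that $y\ge2/3$ and $z/y^2\le3/4$. Suppose also that the error bounds $\alpha_k$ hold.

The error at iteration $k$ moves each of $y,z$ by at most $\alpha_k$ from the exact update. On the region $y\ge1/2$, $0\le z\le1$, it changes $z/y^2$ by at most $20\alpha_k$. Induction with (23) therefore gives, at all later iterations,

$$y\ge\frac23-\frac1{160}>\frac12,\qquad z\le\frac z{y^2}\le\frac34+\frac{20}{160}=\frac78.$$

Thus $J-J^*\ge c$ from iteration $k_1$ on. With exact gradients and the uniform initial policy, this applies with $k_1=0$ and any $c\in(0,1/32]$. That proves the last statement of the theorem.

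*Entering the trap.* For $c=0$, the nine MDPs coincide. Every policy has some pair $(i,j)$ with $p(i|s_0)\le1/3$ and $p(j|s^{(i)})\le1/3$. Hence some fixed pair has this property at iteration $k_1$ with probability at least $1/9$.

Use this pair with $c>0$. Coupling the Bernoulli costs shows that the law of $\sigma^{k_1}$ changes by at most $16c$ times the number of earlier paths, in total variation. For small $c$, the property therefore has probability greater than $0.1$. Whenever it holds, the two statements of the theorem cannot both be true. ∎

## APPENDIX C: PROOF OF THEOREM 3

The subscript $M$ denotes quantities in the approximating MDP. Put $\underline J=J_M^*-2T\zeta$ and

$$\Delta_t=\mathbb E\big[r_t+V_M^*(s_{t+1})\mid\text{full history through }(s_t,a_t)\big]-V_M^*(s_t)+2\zeta.$$

The variable inside the expectation lies in $[0,2]$, so $\Delta_t\ge0$. For every controller, telescoping gives $J-\underline J=\mathbb E\sum_t\Delta_t$. In particular, $\underline J\le J^*$.

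Repeat Appendix A with $\underline J$ in place of $J^*$, and with this identity in place of (17). Define $\tilde Q(s,a)=\mathbb E[L_t\mid s_t=s,a_t=a]$ in the actual system, taking it to be zero when $\pi(s)=0$. Lemmas 2 and 3 are unchanged, since their proofs otherwise use only likelihood ratios and independence of the paths. In Lemma 1, only the bounds on $J-\underline J$ need to be reconsidered.

For $k=0$, we have $J-\underline J\le1+2T\zeta$. If $\varepsilon_0\ge11T^3\zeta$, then $f_0\le\frac{14}3+\frac2{11}<5$.

Now suppose $D\le\theta$. Define $\tilde Q_M,\tilde V_M$ in $M$ using the same policy and the same function $b$. Couple the two systems stage by stage. From any pair $(s,a)$ with $\pi(s)>0$, the laws of the remaining paths differ by at most $T\zeta$ in total variation. Since $L_t$ lies in an interval of length less than $2T$,

$$|\tilde Q-\tilde Q_M|\le2T^2\zeta,\qquad|\tilde V-\tilde V_M|\le2T^2\zeta.$$

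When $\pi(s)>\tau$, (14) thus gives $\tilde V_M(s)-b(s)\le\tilde Q_M(s,a)+4T^2\zeta$ for all $a$. When $\pi(s)\le\tau$, we still have $\tilde V_M(s)-b(s)\le0$. The induction for (15), carried out in $M$, yields

$$\tilde V_M(s_0)-b(s_0)\le J_M^*+4T^3\zeta.$$

Since $\tilde V(s_0)-b(s_0)=J-\sum_s\pi(s)b(s)$, it follows that $J-\underline J\le2S\tau+8T^3\zeta$. Hence, whenever $\varepsilon_k\ge11T^3\zeta$,

$$f_k\le\Big(\frac{17}4+\frac8{11}\Big)\varepsilon_k<5\varepsilon_k.$$

Lemma 1 therefore holds throughout this initial range of iterations. The induction in Appendix A-D gives $J(\sigma^k)-J^*\le f_k\le7\varepsilon_k$ on the same range. ∎
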